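# STOCHASTIC APPROXIMATION WITH STATE DEPENDENT NOISE: HOW SMOOTHNESS AND DIMENSION DECIDE WHETHER AVERAGING IS OPTIMAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the algorithm

$$X_{n+1}=X_n+a_ng(X_n,\xi_n),$$

let the transition law of the noise depend on $X_n$. Kushner and Yang showed that the averaged iterates have the covariance of the best matrix gain. Here averaging is compared with all ways of choosing the $X_n$. We suppose that $g$ is known and that the noise is observed and takes values in $[0,1]^d$. Its unknown transition density is positive, twice continuously differentiable in the parameter, and Hölder of order $\beta$ in the states, and $g$ is equally smooth. The mean field has a unique nondegenerate zero. The exact local asymptotic minimax mean square error is found whenever $d/(2\beta)\notin\{2,3,\dots\}$. It is the value of a convex control problem in which the parameter may be used to steer the noise, but the $L=\max\{0,\lfloor d/(2\beta)\rfloor-1\}$ observations following each steering action are lost. The optimal constant is thus a step function of $d/\beta$. It rises strictly at each step until, after finitely many, it equals the constant of averaging. The number of steps can be arbitrarily large.

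**Key words.** stochastic approximation, averaged iterates, state dependent noise, local minimax risk, adaptive design

**AMS subject classifications.** 62L20, 62G20, 62L05, 62M05

## 1. Introduction

Let the stochastic approximation (SA)

$$X_{n+1}=X_n+a_ng(X_n,\xi_n)\tag{1.1}$$

be driven by state dependent noise: given the past, $\xi_{n+1}$ has law $P_{X_n}(\xi_n,\cdot)$. The aim is to find the zero $\theta$ of the mean field $\bar g(x)=\int g(x,s)\pi_x(ds)$, where $\pi_x$ is invariant for $P_x$. Let $G$ be the Jacobian of $\bar g$ at $\theta$, and $R_0$ the asymptotic covariance of $n^{-1/2}\sum_1^n g(\theta,\xi_i)$ under $P_\theta$.

Polyak and Juditsky [2] and Ruppert [3] proposed using slowly decreasing gains and averaging the iterates. Kushner and Yang [1] carried the method over to general noise, including the state dependent case; see also [4]. Under stability conditions, the normalized average is asymptotically normal with covariance

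$$V=G^{-1}R_0(G')^{-1}.\tag{1.2}$$

The sense in which $V$ is optimal in [1] is that no gain $A/n$ does better. Local minimax bounds over all estimators were later obtained for independent noise [5], for noise whose law depends on the parameter but not on the previous state [6], and for linear problems with exogenous Markov noise [7].

The model of [1] differs from all of these, because the parameter can move the noise to the states where observations are most needed. Glynn, Johari, and Rasouli [8] discovered the value of such steering for comparing two chains on a finite state space. They showed that the best design for the maximum likelihood estimator solves a convex program, and that the gain can be arbitrarily large. This suggests that (1.2) can be beaten.

On a continuous state space, however, steering distorts the law of the noise in an unknown way. The distortion must be corrected to within $o(n^{-1/2})$, whereas averaging needs no correction. We determine the exact cost of the correction for positive transition densities of Hölder order $\beta$ on $[0,1]^d$. There are constants

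$$J_0\le J_1\le J_2\le\cdots\le\bar J,$$

where $\bar J$ is the mean square error given by (1.2), with the following property. The minimax constant is $J_0$ for $\beta>d/4$, and it is $J_L$ for

$$\frac d{2L+4}<\beta<\frac d{2L+2},\qquad L\ge1.\tag{1.3}$$

We have $J_L=\bar J$ for all large $L$. So the constant of averaging cannot be improved when the noise is rough enough in relation to its dimension, even if steering would help under a smoother model.

The program for $J_0$ is the analogue of the one in [8]. The main contribution is the family $J_L$, $L\ge1$, with matching bounds on each interval (1.3). For independent data, it is known that information bounds can be unattainable without smoothness [9], [10], and that $d/4$ is the threshold for estimating certain functionals at rate $n^{-1/2}$ [11], [12]. In our problem that rate is always available. What changes is the constant, and it changes at a sequence of thresholds.

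The results are stated in §2. The lower bound is proved in §3. It uses a mixture of local perturbations, as in [12], arranged here so that the fine structure of the state secretly records the last $L$ controls. The procedure of §4 corrects a doubly robust estimator of the kind used in [13]. The correction adapts the higher-order projection method of [11].

## 2. The minimax constant

Let $H\subset\mathbb R^r$ be a closed cube and $S=[0,1]^d$. The space $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta+1-\lceil\beta\rceil$. A *model* is a family of strictly positive transition densities $f_x(s,t)$, $x\in H$, belonging to $C^2(H;C^\beta(S\times S))$. The norm of this space is written $\|\cdot\|$. The function $g$ is known, with components in $C^2(H;C^\beta(S))$. We identify laws with their densities.

**Assumption A2.1.** For the model $f$, the mean field has exactly one zero $\theta=\theta(f)$ in $H$. It is an interior point, and $G$ is nonsingular.

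*Comment on (A2.1).* Suppose that a kernel $Q$ dominates $\kappa$ times a fixed probability. Then $Q^j$ approaches its invariant law $\pi_Q$ at rate $(1-\kappa)^j$. The operator $Q^\#=\sum_{j\ge0}(Q^j-\pi_Q)$ has norm at most $2/\kappa$ on bounded functions, and

$$\pi_{\tilde Q}-\pi_Q=\pi_{\tilde Q}(\tilde Q-Q)Q^\#.\tag{2.1}$$

Iterating (2.1) shows that $\pi_Q$ is analytic in $Q$. Hence $\bar g\in C^2(H)$ depends continuously on $f$. On a neighborhood of $f$, (A2.1) continues to hold and $|\bar g(x)|\ge c|x-\theta|$ uniformly.

A *procedure* chooses $X_i\in H$ as a function of $\xi_1,\dots,\xi_i$ and an independent randomization. Then $\xi_{i+1}$ is drawn from $f_{X_i}(\xi_i,\cdot)$. The initial state is fixed. After $n$ steps the procedure returns $\hat\theta_n$. For a fixed $r\times r$ matrix $B$, define

$$\mathcal R_\beta(f)=\lim_{\delta\downarrow0}\liminf_{n\to\infty}\ \inf_{\text{procedures}}\ \sup_{\|\tilde f-f\|\le\delta}nE_{\tilde f}|B(\hat\theta_n-\theta(\tilde f))|^2,$$

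where $\tilde f$ ranges over models.

Write $P=P_\theta$, $\pi=\pi_\theta$ and $h=P^\#g(\theta,\cdot)$. Set

$$D_x(s,t)=-BG^{-1}[h(t)-P_xh(s)],\qquad \tau(s)=\int|D_\theta(s,t)|^2f_\theta(s,t)\,dt.$$

The constant of averaging is

$$\bar J=\pi(\tau)=\operatorname{tr}BVB'.$$

We exclude the trivial case $\bar J=0$. Then $\tau$ is continuous and strictly positive. Put $u=P^\#\tau$ and $\operatorname{osc}u=\max u-\min u$.

**The control problem.** Adjoin to $H$ an isolated point $*$, with $P_*=P$. The action $*$ is called measuring, and any other action is called steering. A *design* is a stationary process $(\xi_i,U_i)_{i\in\mathbb Z}$ in $S\times(H\cup\{*\})$ such that $\xi_{i+1}$ has law $P_{U_i}(\xi_i,\cdot)$ given the process up to time $i$. Since the kernels are continuous, the laws of designs form a convex, weakly compact set.

Fix an integer $L\ge0$. Let $K_i$ be the indicator of $U_{i-L}=\cdots=U_i=*$. Let $\Pi_L$ be the law of $L+1$ consecutive states $(s_0,\dots,s_L)$ of the stationary chain with kernel $P$. A design determines a function $\nu=\nu_L$ by

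$$E[K_LF(\xi_0,\dots,\xi_L)]=\Pi_L(\nu F).$$

We have $0\le\nu\le\max f/\min f$. Under $\Pi_L$, the function $\tau$ is always evaluated at $s_L$. Define

$$J_L=J_L(f)=\inf_{\text{designs}}\Pi_L(\tau/\nu).\tag{2.2}$$

The design that never steers has $\nu=1$, so $J_L\le\bar J$.

**THEOREM 2.1.** *Assume (A2.1), and let $L\ge0$ be an integer.*

*(a) If $L=0$ or $\beta<d/(2L+2)$, then $\mathcal R_\beta(f)\ge J_L$.*

*(b) If $\beta>d/(2L+4)$, there is a sequence of procedures, depending on $L$ but not on $f$ or $\beta$, for which*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\|\tilde f-f\|\le\delta}nE_{\tilde f}|B(\hat\theta_n-\theta(\tilde f))|^2\le J_L.$$

*Consequently, if $d/(2\beta)\notin\{2,3,\dots\}$, then*

$$\mathcal R_\beta(f)=J_L\quad\text{with}\quad L=\max\{0,\lfloor d/(2\beta)\rfloor-1\}.\tag{2.3}$$

The next theorem compares these constants with that of averaging.

**THEOREM 2.2.** *Assume (A2.1).*

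*(a) $J_L=\bar J$ if and only if $E[K_0\tau(\xi_0)]\le\bar J$ for every design. This holds if $(L+1)\bar J\ge\operatorname{osc}u$.*

*(b) $J_L\le J_{L+1}$, with strict inequality unless $J_L=\bar J$.*

*(c) For each $L$, there are infinitely differentiable $f$ and $g$, with $d=2$ and $r=1$, for which $J_L<\bar J$.*

*Proof.* (a) Note that $E[K_0\tau(\xi_0)]=\Pi_L(\nu\tau)$. Since $1/\nu\ge2-\nu$,

$$\Pi_L(\tau/\nu)\ge2\bar J-\Pi_L(\nu\tau),\tag{2.4}$$

which gives sufficiency. For necessity, mix the law of a design, with weight $\alpha$, with that of the design that never steers. The mixture has value $\bar J-\alpha[\Pi_L(\nu\tau)-\bar J]+O(\alpha^2)$.

Let $\varsigma=\Pr\{K_{-1}=0,K_0=1\}$. By $\tau-\bar J=u-Pu$ and stationarity,

$$EK_0(\tau(\xi_0)-\bar J)=EK_0(u(\xi_0)-u(\xi_1))=E(K_0-K_{-1})u(\xi_0)\le\varsigma\operatorname{osc}u.$$

Each start of a run of ones in $\{K_i\}$ is preceded by at least $L+1$ zeros. Thus $EK_0\le1-(L+1)\varsigma$, and

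$$\Pi_L(\nu\tau)\le\bar J+\varsigma[\operatorname{osc}u-(L+1)\bar J].\tag{2.5}$$

This proves the second assertion.

(b) Fix a design. Let $\nu^-$ be the conditional expectation of $\nu_{L+1}$ under $\Pi_{L+1}$, given the last $L+1$ states. Then $\nu^-\le\nu_L$ and $\Pi_L(\nu_L-\nu^-)=\varsigma$. Since $\nu_L$ is bounded above and $\tau$ is bounded below, Jensen's inequality, (2.4) and (2.5) give

$$\Pi_{L+1}(\tau/\nu_{L+1})\ge\Pi_L(\tau/\nu^-)\ge\Pi_L(\tau/\nu_L)+c\varsigma\ge\max\{J_L,\bar J-\varsigma\operatorname{osc}u\}+c\varsigma.$$

Here $c>0$ does not depend on the design. Minimize over $\varsigma\ge0$.

(c) Let $s=(y,z)$, $H=[-1,1]$, $B=1$ and $g(x,s)=-x+z-1/2$. Take a smooth $\chi:[0,1]\to[0,1]$ that vanishes on $[0,1/3]$ and satisfies $\chi(1-y)=1-\chi(y)$. Let $\alpha>0$ be small. Given $x$ and $s$, draw the next two coordinates independently as follows.

The next $z$ has a smooth positive density, symmetric about $1/2$, with variance $(\alpha+\chi(y))/20$. A mixture of the uniform density and a narrow bump will do. The next $y$ is uniform with probability $\alpha$. Otherwise it is drawn from a smooth density supported in $[2/3,1]$ with probability $x^2+(1-x^2)\chi(y)$, and from the mirror image of that density with the remaining probability.

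Then $\bar g(x)=-x$ and $\tau=(\alpha+\chi(y))/20$. By symmetry, $\bar J=(\alpha+1/2)/20$. Consider the design that applies $x=1$ once every $4L+4$ steps, with a uniform phase, and measures at all other times. It has

$$E[K_0\tau(\xi_0)]\ge\tfrac34(1-\alpha)^{4L+4}/20,$$

which exceeds $\bar J$ for small $\alpha$. Apply (a). □

**Discussion of the theorems.**

(a) *When averaging is optimal.* For nonexceptional $\beta$, (2.3) and Theorem 2.2(a) give a necessary and sufficient condition for $\mathcal R_\beta(f)=\bar J$: never steering must be optimal in the average reward problem with reward $K_i\tau(\xi_i)$. For every $\beta$, they give

$$\mathcal R_\beta(f)=\operatorname{tr}BVB'\qquad\text{if}\quad d>2\beta\lceil\operatorname{osc}u/\bar J\rceil.$$

By Theorem 2.2(b) and (c), there can be arbitrarily many distinct constants before this value is reached.

(b) *Where the thresholds come from.* With $n$ observations, structure at scales below $n^{-1/d}$ cannot be learned. A density in $C^\beta$ can have such structure with amplitude $n^{-\beta/d}$. Through it, a control can influence the transition made $L$ steps later by an amount $n^{-(L+1)\beta/d}$. This exceeds $n^{-1/2}$ exactly when $\beta<d/(2L+2)$.

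(c) *Limitations.* At $\beta=d/(2L+4)$ we prove only that $J_L\le\mathcal R_\beta(f)\le J_{L+1}$. Only the final error is charged, so steering has no cost other than the time it takes. The procedure of §4 uses the horizon $n$. Its purpose is to identify the constant, and no claim is made for its behavior at moderate $n$.

## 3. The lower bound

We need a bound on ratios of averaged likelihoods at complex values of their parameters. It is of a standard type in statistical mechanics [15].

**LEMMA 3.1.** *Let complex random variables $Y_j$ be indexed by a finite graph of degree at most $\Delta$. Suppose that subfamilies on disjoint, nonadjacent sets are independent. Put $Z(\mathcal I)=E\prod_{j\in\mathcal I}(1+Y_j)$. There is $\delta(\Delta)>0$ such that, if all $|Y_j|\le\delta(\Delta)$, then $Z(\mathcal I)\ne0$ and*

$$|Z(\mathcal I)/Z(\mathcal I\setminus\{j\})-1|\le1/2,\qquad j\in\mathcal I.$$

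The proof is in the Appendix.

*Proof of Theorem 2.1(a).*

*Part 1. Duality.* For a polynomial $w(s_0,\dots,s_L)$, consider $\Pi_L((2w-\nu w^2)\tau)$. It is affine and weakly continuous in the law of the design, and concave and continuous in $w$. Its supremum over $w$ is $\Pi_L(\tau/\nu)$, as is seen by approximating truncations of $1/\nu$ in $L^2(\Pi_L)$. The designs form a compact convex set, so Sion's minimax theorem [16] permits the interchange of the infimum and supremum. It therefore suffices to prove, for each polynomial $w$, that

$$\mathcal R_\beta(f)\ge2\Pi_L(w\tau)-\max_{\text{designs}}\Pi_L(\nu w^2\tau).\tag{3.1}$$

Write $w=\sum_\alpha\prod_{l=0}^Lw_{\alpha,l}(s_l)$, a finite sum. Fix $\varepsilon\in(0,1)$ and $A>0$. Until the end of Part 5, limits are taken as $n\to\infty$. They are uniform over procedures and over a parameter $v\in\mathbb R^r$ with $|v|\le A$. Constants in $O(\varepsilon)$ depend only on $f,g,B,L,w$.

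*Part 2. The random models.* Choose $\gamma>1$, with $\gamma\beta/d<1/(2L+2)$ if $L\ge1$. Divide $S$ into $M\asymp n^\gamma$ cubic cells of side $b$.

Let $\psi$ be smooth, with compact support in $(0,1)^d$, and satisfy $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2\ge1-\varepsilon$. Let $\psi_j$ be its copy, of the same height, on cell $j$. Define

$$\tilde\psi_j(x,s,t)=\psi_j(t)-\psi_j^2(t)\frac{P_x\psi_j(s)}{P_x\psi_j^2(s)}.$$

This has mean zero under $f_x(s,\cdot)$. The quotient is bounded in $C^2(H;C^\beta(S))$. It tends to zero uniformly, because $\int\psi=0$ and $f$ is uniformly continuous.

Let $a=(\alpha,p)$ range over the terms of $w$ and the coordinates $p\le r$. For $1\le l\le L$, let the variables $\omega_{a,l,j}$ be independent and uniform on the complex unit circle. Set

$$\Omega_{a,l}(s)=\sum_j\omega_{a,l,j}\psi_j(s),\qquad \tilde\Omega_{a,l}(x,s,t)=\sum_j\omega_{a,l,j}\tilde\psi_j(x,s,t).$$

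Put $\Omega_{a,0}=1$, and let $\tilde\Omega_{a,L+1}$ be the $p$th component of $D_x(s,t)$. Take a smooth $\varphi:H\to[0,1]$ with $\varphi(\theta)=1$ that vanishes for $|x-\theta|>\varepsilon$. For $0\le l\le L$, define

$$T_{a,l}(x,s,t)=\varphi(x)\,w_{\alpha,l}(s)\,\overline{\Omega_{a,l}(s)}\,\tilde\Omega_{a,l+1}(x,s,t).$$

Define $\eta>0$ by $\eta^{L+1}=A/\sqrt n$. Let $\zeta_p(v)$ be the point of the upper unit semicircle with real part $v_p/(2A)$. It is a smooth function of $v$. Set

$$\lambda_{a,l}=\eta\quad(l<L),\qquad\lambda_{a,L}=\eta\zeta_p(v),\qquad\mu_{a,l}=\overline{\lambda_{a,l}}.\tag{3.2}$$

Then

$$\prod_l\lambda_{a,l}+\prod_l\mu_{a,l}=v_p/\sqrt n.\tag{3.3}$$

The parameter $v$ enters only through phases. This will be essential in Part 4. The perturbed models are

$$f^{v,\omega}=f(1+Y),\qquad Y=\sum_{a,l}\big(\lambda_{a,l}T_{a,l}+\mu_{a,l}\overline{T_{a,l}}\big).\tag{3.4}$$

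The function $Y$ is real, is $O(\eta)$, and has mean zero under $f_x(s,\cdot)$. So (3.4) is a model for large $n$.

Functions built from the disjoint bumps are bounded and have Hölder norms $O(b^{-\beta})$, and so do their products. Hence $\|f^{v,\omega}-f\|=O(\eta b^{-\beta})\to0$ if $L\ge1$. If $L=0$ there are no bumps, and the norm is $O(\eta)$.

For a path $(X_i,\xi_i)$, let $Y_i$ and $T_{a,l}(i)$ denote the values at $(X_i,\xi_i,\xi_{i+1})$. Put

$$Z_i=E_\omega\prod_{j\le i}(1+Y_j),\qquad Z_0=1,$$

where the expectation is over the phases with the path held fixed.

The number $E_\omega\prod_{l=0}^LT_{a,l}(i_l)$ is real. It vanishes unless $\xi_{i_l+1}$ and $\xi_{i_{l+1}}$ lie in the same cell for each $l<L$. For the consecutive times $(i_0,\dots,i_L)=(i-L,\dots,i)$, its sum over $\alpha$ is the $p$th component of

$$\Xi_i=\varphi(X_{i-L})\cdots\varphi(X_i)\,w(\xi_{i-L},\dots,\xi_i)\,\Psi_i\,D_{X_i}(\xi_i,\xi_{i+1}),\tag{3.5}$$

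where

$$\Psi_i=\prod_{l=i-L+1}^{i}\ \sum_j\psi_j(\xi_l)\tilde\psi_j(X_{l-1},\xi_{l-1},\xi_l).$$

Put $\Xi_i=0$ for $i\le L$. Note that $|\Psi_i|\le1+o(1)$.

*Part 3. The zero of the perturbed mean field.* In this part $X_i=\theta$, and $E$ refers to the stationary chain with kernel $P$. Let $N=\lceil\log^2n\rceil$. By uniform ergodicity, the mean field of (3.4) satisfies

$$\bar g^{v,\omega}(\theta)=E\Big[g(\theta,\xi_{N+1})\prod_{i\le N}(1+Y_i)\Big]+O(e^{-cN}).\tag{3.6}$$

The product is bounded, since $N\eta\to0$. To find the variance over $\omega$ of the expectation in (3.6), use two independent paths. Their products are independent functions of $\omega$ unless the paths visit a common cell. The variance is therefore $O(N^2/M)=o(1/n)$.

Now consider the mean over $\omega$. Except with probability $O(N^2/M)$, a path visits no cell twice. For such a path, expand $Z_N$. A phase attached to $\xi_i$ by step $i-1$ can be cancelled only by step $i$, and conversely. So the surviving terms are products of disjoint strings $T_{a,0}(i-L)\cdots T_{a,L}(i)$ and conjugates of such strings. By (3.3),

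$$Z_N=1+n^{-1/2}\sum_{i\le N}v'\Xi_i+O(N^2/n).$$

By stationarity and $h=\sum_jP^jg(\theta,\cdot)$,

$$\sum_{i\le N}E[g(\theta,\xi_{N+1})\Xi_i']=E[h(\xi_{L+2})\Xi_{L+1}']+o(1).$$

Also $\theta(f^{v,\omega})-\theta=-(G+o(1))^{-1}\bar g^{v,\omega}(\theta)$. Since $\Xi_i$ has conditional mean zero given $\xi_1,\dots,\xi_i$, we obtain

$$\sqrt nB(\theta(f^{v,\omega})-\theta)-\Gamma_nv\to0\quad\text{in probability},\tag{3.7}$$

where $\Gamma_n=E[D_\theta(\xi_{L+1},\xi_{L+2})\Xi_{L+1}']$. The states have bounded densities and $\int\psi^2\ge1-\varepsilon$, so $E|1-\Psi_{L+1}|\le O(\varepsilon)+o(1)$. Thus

$$\operatorname{tr}\Gamma_n=\Pi_L(w\tau)+O(\varepsilon)+o(1).\tag{3.8}$$

*Part 4. The information in one observation.* Fix a procedure. Let $E_v$ refer to the law of its observations when $\omega$ is drawn first and the model $f^{v,\omega}$ is then used. The likelihood ratio with respect to $f$ is $Z_n$. The conditional density of $\xi_{i+1}$ is $f_{X_i}(\xi_i,\cdot)\varrho_i$, where

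$$\varrho_i=Z_i/Z_{i-1}=1+O(\eta).$$

In particular, these conditional densities are bounded.

The probability that some cell contains more than $\Delta_0$ of $\xi_1,\dots,\xi_{n+1}$ is at most $(n+1)^{\Delta_0+1}(C/M)^{\Delta_0}$. Since $\gamma>1$, we can fix $\Delta_0$ so that this is $O(n^{-4})$. We always have $|\nabla_v\log\varrho_i|=O(n)$. So this event contributes $o(1/n)$ to $E_v|\nabla_v\log\varrho_i|^2$.

Fix a path outside that event, and regard the $\lambda_{a,l}$ and $\mu_{a,l}$ as free complex variables. The variable $Y_j$ involves only the phases of the cells of $\xi_j$ and $\xi_{j+1}$. Lemma 3.1 applies with $\Delta=4\Delta_0$. Hence $\varrho_i$ is analytic and bounded by $3/2$ on a polydisc whose radius does not depend on $n$, $i$, or the path. By Cauchy's estimates, its Taylor coefficients of degree $j$ are $O(C^j)$.

For fixed $a$ and $1\le l\le L$, multiplying all the $\omega_{a,l,j}$ by a common phase leaves their law unchanged. It multiplies $T_{a,l-1}$ by that phase and $T_{a,l}$ by its conjugate. Therefore a monomial can occur in $Z_i$ or $\varrho_i$ only if, for each $a$, the difference

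$$\kappa_a=(\text{exponent of }\lambda_{a,l})-(\text{exponent of }\mu_{a,l})$$

is the same for all $l$.

At the values (3.2), such a monomial depends on $v$ only if some $\kappa_a\ne0$. Its degree is then at least $L+1$. Equality holds only for $\prod_l\lambda_{a,l}$ and $\prod_l\mu_{a,l}$. The terms of higher degree contribute $O(\eta^{L+2})=o(n^{-1/2})$ to $\nabla_v\varrho_i$.

No nonconstant proper divisor of $\prod_l\lambda_{a,l}$ can occur. Since $Z_i=\varrho_iZ_{i-1}$, the coefficient of this monomial in $\varrho_i$ equals its coefficient in $Z_i-Z_{i-1}$. That coefficient is

$$\sum E_\omega\prod_{l=0}^LT_{a,l}(i_l),\tag{3.9}$$

summed over distinct $i_0,\dots,i_L\le i$, one of which is $i$. It is real, and so it is also the coefficient of $\prod_l\mu_{a,l}$. It is bounded, by Cauchy's estimates.

Suppose that none of $\xi_{i-L},\dots,\xi_{i+1}$ shares its cell with another state of the path. This fails with probability $O(n/M)=o(1)$. A nonzero term of (3.9) must then have $i_L=i$, because $\xi_{i+1}$ is alone in its cell. Successively, $i_{L-1}=i-1,\dots,i_0=i-L$. So in this case (3.3) gives $\sqrt n\nabla_v\varrho_i=\Xi_i+o(1)$.

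Define $U_i=*$ if $|X_i-\theta|\le\varepsilon$, and $U_i=X_i$ otherwise. Form $K_i$ from these actions, with $K_i=0$ for $i\le L$. By (3.5) and the preceding estimates,

$$nE_v|\nabla_v\log\varrho_i|^2\le E_v[K_iw^2(\xi_{i-L},\dots,\xi_i)\tau(\xi_i)]+O(\varepsilon)+o(1).\tag{3.10}$$

*Part 5. Completion of the proof.* We use the van Trees argument [14]. Give $v$ the density $p(v)=A^{-r}p_0(v/A)$, where $p_0$ is the square of a smooth function supported in the unit ball.

Let $\hat T$ be the projection of $\sqrt nB(\hat\theta_n-\theta)$ onto a fixed ball containing all points within distance one of the $\Gamma_nv$. For large $n$, all the models (3.4) lie in any given neighborhood of $f$. By (3.7), the maximal normalized risk there is at least $E|\hat T-\Gamma_nv|^2-o(1)$, where $E$ now includes the integration over $v$.

Let $\mathcal S=\nabla_v\log(pZ_n)$. Integration by parts gives $E(\hat T-\Gamma_nv)'\mathcal S=\operatorname{tr}\Gamma_n$. The $\nabla_v\log\varrho_i$ are martingale differences. Expanding $E|\hat T-\Gamma_nv-\mathcal S|^2\ge0$ therefore yields

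$$E|\hat T-\Gamma_nv|^2\ge2\operatorname{tr}\Gamma_n-\sup_v\sum_{i\le n}E_v|\nabla_v\log\varrho_i|^2-C_0/A^2,\tag{3.11}$$

where $C_0$ depends only on $p_0$.

Under $E_v$, the conditional law of $\xi_{i+1}$ is within $O(\varepsilon)+o(1)$ of $P_{U_i}(\xi_i,\cdot)$ in total variation. Extend $(\xi_i,U_i)_{i\le n}$ arbitrarily to all integers, and shift it by a time uniform on $\{1,\dots,n\}$. The resulting laws live on a compact space. As $n\to\infty$ and then $\varepsilon\to0$, along any choice of procedures and of $v$, each weak limit is stationary and has the transition law of a design.

Since $w^2\tau$ is continuous, (3.10) shows that the upper limit of the sum in (3.11) is at most $\max\Pi_L(\nu w^2\tau)$. Use (3.8), and then let $A\to\infty$. This gives (3.1). □

## 4. A procedure that attains the bound

We first reduce (2.2) to a countable family of feedback rules. Let $z_i=(\xi_{i-j},\dots,\xi_i)$, where $j$ is the number of consecutive measuring actions immediately before time $i$, truncated at $L$. A *rule* $q$ draws $U_i$ from a law $q(\cdot|z_i)$. Under a rule, $\{z_i\}$ is Markov.

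Fix a dense sequence $x^1,x^2,\dots$ in $H$. For an integer $k\ge2$, call the dyadic cubes of side $2^{-\lfloor\log_2k\rfloor}$ *coarse*. Let $\mathcal Q_k$ be the set of rules with the following properties:

- They depend on $z$ only through its length and the coarse cubes containing its entries.
- They use only the actions $*,x^1,\dots,x^k$, with probabilities that are multiples of $2^{-k}$.
- They satisfy $1/k\le q(*|z)\le1-1/k$.

These sets are finite and increase with $k$. Steering resets $z$ to a single state, so each rule in $\mathcal Q_k$ satisfies the minorization preceding (2.1) with $\kappa=c/k$. Let $\mu_q$ be its invariant law, and let $J(q)$ be the value $\Pi_L(\tau/\nu)$ of the corresponding design.

**LEMMA 4.1.** *Under (A2.1), $J_L=\inf\{J(q):q\in\bigcup_k\mathcal Q_k\}$.*

The proof is in the Appendix.

*Proof of Theorem 2.1(b).* All estimates are uniform over true models in a small neighborhood of $f$, and $\theta,G,J(q)$ refer to the true model. The estimates use only smoothness of order $\min(\beta,d)>d/(2L+4)$, so we may suppose that $\beta\le d$. Put

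$$k=\lceil\log n\rceil,\qquad\sigma=e^{-\sqrt k},\qquad m=\lceil\sigma n\rceil.$$

The notation $\tilde O$ allows a factor that is a fixed power of $k$. The exponent $c>0$ may decrease from line to line. Note that $n^{-c}$ is smaller than any power of $\sigma$, and $\sigma$ is smaller than any power of $1/k$.

The estimator will lie in $H$. Events of probability $o(1/n)$ can therefore be ignored, and any undefined operation on such an event can be given an arbitrary value.

After $k^3$ steps with a fixed control or a rule in $\mathcal Q_k$, the chain is within $O(e^{-ck^2})$ of its invariant law in total variation, whatever the past. By coupling, we may thus suppose that independent stationary samples are available at a cost of $\tilde O(1)$ steps each. A sample may be followed by up to $L+1$ further transitions. Parts 1–4 use $\tilde O(m)=o(n)$ steps in all.

*Part 1. A preliminary estimate.* Cover $H$ by a grid of mesh $\delta_n\asymp n^{-1/(10r)}$. Estimate $\bar g$ at each grid point from $\lceil\sqrt n\rceil$ samples. By Hoeffding's inequality, we may suppose that all errors are at most $kn^{-1/4}=o(\delta_n^2)$.

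The grid point whose estimate has the smallest norm is within $O(\delta_n)$ of $\theta$. Difference quotients there give $\hat G=G+O(\delta_n)$. Starting from this point, make $k$ steps $x\mapsto x-\hat G^{-1}\hat g(x)$, where $\hat g(x)$ is a mean of $m$ new samples. Each step multiplies the error by $O(\delta_n)$ and adds $O(k/\sqrt m)$. The final point $\hat x$ satisfies

$$\hat x-\theta=\tilde O(m^{-1/2}),\qquad\hat x-\hat G^{-1}\bar g(\hat x)=\theta+o(n^{-1/2}).\tag{4.1}$$

From now on the action $*$ applies $\hat x$, and $P,\pi,\Pi_L,\mu_q,\nu$ are defined accordingly.

*Part 2. Choice of the rule.* For each $x\in\{\hat x,x^1,\dots,x^k\}$, estimate $f_x$ by a histogram of $m$ stationary transitions, on dyadic cubes of side $\asymp n^{-1/(16d)}$. Hölder continuity and Hoeffding's inequality give a uniform error $O(n^{-c})$. Hats will denote quantities computed from these fitted kernels and $\hat G$.

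Let $q\in\mathcal Q_k$, and let $Q=(Q_1,\dots,Q_L)$ be a sequence of coarse cubes. Let $p(z,Q)$ be the probability that $q$, started at $z$, measures $L+1$ times in a row when the next $L$ states fall in $Q_1,\dots,Q_L$. This is a known product of $L+1$ values of $q(*|\cdot)$.

For $s_l\in Q_l$, we have $\nu(s_0,\dots,s_L)=\nu_Q(s_0)$. Here $\pi\nu_Q$ is the density of the last entry of $z$ under $p(z,Q)\mu_q(dz)$. By invariance,

$$\pi(t)\nu_Q(t)=\int\mu_q(dz)\,q(dU|z)\,f_U(s,t)\,p(z^+,Q),\tag{4.2}$$

where $s$ is the last entry of $z$, and $z^+$ is the successor of $z$ determined by $U$ and $t$.

The last factor in (4.2) is constant in $t$ on each coarse cube. So $\nu_Q$ has bounded $C^\beta$ norm on each coarse cube, and $\nu_Q\ge ck^{-L-1}$. Its estimate $\hat\nu_Q$ is constant on histogram cubes. By (2.1) and (4.2), uniformly in $q$,

$$\hat\nu-\nu=\tilde O(n^{-c}),\qquad\hat J(q)-J(q)=\tilde O(n^{-c}).$$

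Choose $q$ to minimize $\hat J$ over $\mathcal Q_k$, and put $W=1/\hat\nu$. Then

$$J(q)\le\min_{\mathcal Q_k}J+o(1),\qquad W=\tilde O(1),\qquad W\nu=1+\tilde O(n^{-c}).\tag{4.3}$$

Let $\hat h=\hat P^\#g(\hat x,\cdot)$. Define the residual and its conditional mean by

$$y(s,t)=g(\hat x,s)+\hat h(t)-\hat h(s),$$

$$\rho(s)=\int y(s,t)P(s,dt)=\hat\pi(g(\hat x,\cdot))+(P-\hat P)\hat h(s).$$

Then $\pi(\rho)=\bar g(\hat x)$ and $\|\rho\|_\infty=O(n^{-c})$. Moreover, $\rho$ has bounded $C^\beta$ norm on each histogram cube.

Condition from now on upon Parts 1 and 2. Under the rule $q$, the stationary mean of

$$K_iW(\xi_{i-L},\dots,\xi_i)\,y(\xi_i,\xi_{i+1})\tag{4.4}$$

is $\bar g(\hat x)+\mathcal B$, where $\mathcal B=\Pi_L((W\nu-1)\rho(s_L))$. We must estimate $\mathcal B$ to within $o(n^{-1/2})$. Its components can be treated separately, so in Parts 3 and 4 we take $\rho$ to be real.

*Part 3. An expansion of the bias.* For a sequence $Q$, put $e=(\nu_Q/\hat\nu_Q-1)\pi$ and $P_lF=P(1_{Q_l}F)$. Then $\mathcal B$ is the sum, over the $\tilde O(1)$ sequences $Q$, of $e(P_1\cdots P_L\rho)$.

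Divide $S$ into $M\asymp\sigma^3n$ dyadic cells of side $b$. For large $n$ they refine the histogram cubes and the coarse cubes. Let $\mathcal V$ be the space of functions that are polynomials of degree at most $d$ on each cell. Let $\Lambda$ be the orthogonal projection onto $\mathcal V$ in $L^2(\pi)$.

The projection acts cell by cell. It is bounded in the supremum norm, because $\pi$ is bounded above and below. So $\|(I-\Lambda)F\|_\infty$ is at most $Cb^\beta$ times the largest $C^\beta$ norm of $F$ on a cell. Each $P_l$ maps bounded functions boundedly into $C^\beta$. Hence

$$F=(I-\Lambda)P_1(I-\Lambda)\cdots P_L(I-\Lambda)\rho$$

has supremum norm $O(b^{(L+1)\beta})$.

The function $F$ is orthogonal to $\mathcal V$ in $L^2(\pi)$, and $e/\pi$ has $C^\beta$ norm $\tilde O(1)$ on each cell. Therefore

$$e(F)=\pi\big(F\cdot(I-\Lambda)(e/\pi)\big)=\tilde O(b^{(L+2)\beta})=O(n^{-1/2-c}).\tag{4.5}$$

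This is where $\beta>d/(2L+4)$ is used.

Expand the product defining $F$. By (4.5), $e(P_1\cdots P_L\rho)$ equals, up to $O(n^{-1/2-c})$, a signed sum of terms each containing at least one $\Lambda$.

Let $\Phi(s)$ be the column vector of a Lebesgue-orthonormal basis of $\mathcal V$, each member of which is supported on one cell. Then $|\Phi(s)|^2\le CM$. The matrix $\Sigma=\pi(\Phi\Phi')$ is block diagonal, with eigenvalues bounded above and below, and $\Lambda F=\Phi'\Sigma^{-1}\pi(\Phi F)$ for every $F$.

Number the positions of the factors $I-\Lambda$ from $0$ to $L$. The term with $\Lambda$ at positions $l_1<\cdots<l_t$ is

$$\mathbf a'\Sigma^{-1}A_1\Sigma^{-1}\cdots A_{t-1}\Sigma^{-1}\mathbf c,$$

where

$$\mathbf a=e(P_1\cdots P_{l_1}\Phi),\qquad A_i=\pi\big(\Phi\,(P_{l_i+1}\cdots P_{l_{i+1}}\Phi)'\big),\qquad\mathbf c=\pi(\Phi\,P_{l_t+1}\cdots P_L\rho).$$

Since all densities are bounded, $|\mathbf a|=\tilde O(n^{-c})$, $|\mathbf c|=O(n^{-c})$, and the $A_i$ have bounded operator norms.

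Replace each $\Sigma^{-1}$ by $k^{-1}\sum_{j<k^3}(I-\Sigma/k)^j$, with error $O(e^{-ck^2})$. We conclude that, up to $o(n^{-1/2})$, $\mathcal B$ is a combination with known bounded coefficients of $\tilde O(1)$ products

$$\mathbf a'N_1\cdots N_T\mathbf c,\qquad T=\tilde O(1).\tag{4.6}$$

In each product, at most $L$ of the $N_j$ are matrices $A_i$, and the others equal $I-\Sigma/k$.

*Part 4. Estimation of the bias.* Every factor in (4.6) is the mean of an observable quantity.

For $\Sigma$, $A_i$ and $\mathbf c$, draw $s$ from $\pi$ and continue with the control $\hat x$. The observations have the form $\vartheta\Phi(s)\Phi(\tilde s)'$ or $\vartheta\Phi(s)$. Here $\tilde s$ is $s$ or a later state, and the bounded weight $\vartheta$ is a product of indicators, multiplied by a residual $y$ in the case of $\mathbf c$.

For $\mathbf a$, take the difference of two observations. For the first, draw $z$ from $\mu_q$, with last entry $s_0$. Continue for $l_1$ steps with the control $\hat x$, and record

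$$\frac{p(z,Q)}{\hat\nu_Q(s_0)}\,1_{Q_1}(s_1)\cdots1_{Q_{l_1}}(s_{l_1})\,\Phi(s_{l_1}).$$

For the second, draw $s_0$ from $\pi$ and omit the quotient.

Estimate each factor of each product from its own batch of $m$ observations. Put

$$\ell_j'=\hat{\mathbf a}'\hat N_1\cdots\hat N_j,\qquad v_j=N_{j+1}\cdots N_T\mathbf c.$$

The error of the estimated product is

$$(\hat{\mathbf a}-\mathbf a)'v_0+\sum_{j=1}^T\ell_{j-1}'(\hat N_j-N_j)v_j+\ell_T'(\hat{\mathbf c}-\mathbf c).\tag{4.7}$$

Identify a vector $v$ with the function $\Phi'v$. The Lebesgue projection onto $\mathcal V$ is bounded in the supremum norm. Hence $\|\mathbf c\|_\infty=O(n^{-c})$, and the $A_i$ are bounded in that norm. All powers of $I-\Sigma/k$ are uniformly bounded in it as well, since they contract the Euclidean norm on each cell. Thus $\|v_j\|_\infty=O(n^{-c})$.

For a fixed vector $\ell$, we have $E(\ell'\Phi(s))^2\le C|\ell|^2$. By the independence of the batches,

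$$E|\ell_0|^2=\tilde O(n^{-c}+M/m),\qquad E|\ell_j|^2\le(\|N_j\|_{\rm op}^2+CM/m)E|\ell_{j-1}|^2.$$

Now $M/m=O(\sigma^2)$, and all but at most $L$ of the $N_j$ are contractions. So $E|\ell_j|^2=\tilde O(\sigma^2)$.

The three types of term in (4.7) therefore have mean squares

$$\tilde O(\|v_0\|_\infty^2/m),\qquad O(E|\ell_{j-1}|^2\|v_j\|_\infty^2/m),\qquad O(E|\ell_T|^2/m).$$

Each is $\tilde O(\sigma^2/m)=\tilde O(\sigma/n)$. There are $\tilde O(1)$ terms altogether, so the resulting estimator satisfies

$$E|\hat{\mathcal B}-\mathcal B|^2=o(1/n).\tag{4.8}$$

*Part 5. The main run.* Use the rule $q$ for the remaining $n-o(n)$ steps. Let $\bar Y$ be the time average of (4.4) after the first $k^3$ of them. Define $\hat\theta_n$ to be a point of $H$ nearest, in the seminorm $|B\cdot|$, to

$$\hat x-\hat G^{-1}(\bar Y-\hat{\mathcal B}).$$

Since $H$ is convex, this projection does not increase the loss.

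Split (4.4) into $K_iW\rho(\xi_i)$ and $K_iW(y-\rho)$. The first part is $\tilde O(n^{-c})$, and the chain has minorization constant $c/k$. Its time average thus has mean $\bar g(\hat x)+\mathcal B$ and variance $o(1/n)$. The second part is a martingale difference. By (4.3) and the convergence of $\hat h$ and $\hat G$ at rate $n^{-c}$,

$$E|B\hat G^{-1}K_iW(y-\rho)|^2=\Pi_L(\nu W^2\tau)+o(1)=J(q)+o(1).$$

Together with (4.1), (4.3) and (4.8), this gives

$$nE|B(\hat\theta_n-\theta)|^2\le\min_{\mathcal Q_k}J+o(1),$$

uniformly near $f$. For each fixed rule in $\bigcup_k\mathcal Q_k$, its value is continuous in the model, by (2.1) and (4.2). Let $n\to\infty$, then let $\delta\to0$, and apply Lemma 4.1. □

## Appendix

*Proof of Lemma 3.1.* We may take $\Delta\ge1$. Use induction on $|\mathcal I|$. Expand $Z(\mathcal I)$, and group the terms containing $Y_j$ according to the connected component $\mathcal C$ of $j$ in their index set. This gives

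$$Z(\mathcal I)-Z(\mathcal I\setminus\{j\})=\sum_{\mathcal C}E\Big[\prod_{i\in\mathcal C}Y_i\Big]Z(\mathcal I\setminus\overline{\mathcal C}),$$

where $\overline{\mathcal C}$ consists of $\mathcal C$ and its neighbors. By the induction hypothesis,

$$|Z(\mathcal I\setminus\overline{\mathcal C})|\le2^{(\Delta+1)|\mathcal C|}\,|Z(\mathcal I\setminus\{j\})|.$$

There are at most $\Delta^{2t}$ connected sets of size $t$ containing $j$, since each is traced by a walk around a spanning tree. The ratio in the lemma thus differs from one by at most $\sum_{t\ge1}(\delta\Delta^22^{\Delta+1})^t$. Choose $\delta$ so that $\delta\Delta^22^{\Delta+1}=1/3$. □

*Proof of Lemma 4.1.* Each rule gives a design, so $J(q)\ge J_L$. Conversely, take a design of finite value. Mix its law with that of the design whose actions are independent and equal to $*$ or $x^1$ with probability $1/2$ each, giving the latter weight $\alpha$. The value increases by a factor of at most $1/(1-\alpha)$.

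For the mixture, let $q$ be the conditional law of $U_0$ given $z_0$. On each $S^{j+1}$, the density of $z_0$ is bounded above for every design and bounded below for the independent design. So we may take $q(*|z)\ge c\alpha$ and $q(H|z)\ge c\alpha$. By stationarity, the law of $z_0$ is the invariant law of this rule. The function $\nu$ is determined by the law of $(z_0,U_0)$, so the rule has the same value as the mixture.

Now round the steering actions to finite subsets of $\{x^i\}$. Average their probabilities, and that of $*$, over products of small dyadic cubes, and round to dyadic rationals. This produces rules $q_j\in\bigcup_k\mathcal Q_k$ that measure and steer with probabilities at least $c\alpha/2$. They can be chosen so that, for almost every $z$, their kernels converge in total variation to that of $q$ and $q_j(*|z)\to q(*|z)$.

By (2.1), the invariant laws converge in total variation. Hence the corresponding functions $\nu$ converge in $L^1(\Pi_L)$. These functions are bounded below by a constant multiple of $\alpha^{L+1}$, so $J(q_j)$ converges to the value of the mixture. Let $\alpha\to0$. □
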